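# f-DISSIMILARITY FROM SUBFAMILIES: EXTRAPOLATION RATES FOR SYMMETRIC DECISION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In problems with many classes (identification, decoding, retrieval) the separation of the classes is usually examined on a few of them at a time, most often on pairs. This raises two questions:

(i) how closely is the separation of $n$ distributions determined by that of their subfamilies of size $k$?

(ii) how closely can it be estimated if the subfamilies are known only through $N$ observations?

Györfi and Nemetz [8], extending Matusita's affinity [13], introduced the f-dissimilarity because pairwise distances may miss properties of the whole family. Their class gives both questions a precise form. Let $P=(P_1,\dots,P_n)$, $n\ge2$, have densities $p_j$ with respect to $\mu$, and let $\lambda$ be a prior on $[n]=\{1,\dots,n\}$. For a continuous function $f$ on $[0,\infty)^n$, homogeneous of degree one, put

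$$D_f(\lambda,P)=\int f(\lambda_1p_1,\dots,\lambda_np_n)\,d\mu .$$

This is an f-dissimilarity if $f$ is convex, and the negative of one if $f$ is concave. If $I$ has law $\lambda$, $X$ has law $P_I$, and $s(X)$ is the posterior distribution of $I$, then $D_f=Ef(s(X))$.

DEFINITION 1. Let $1\le k\le n$. Two families $P,Q$ *agree to order $k$* if, for every $k$-element set $S$, all f-dissimilarities of $(P_j)_{j\in S}$ and $(Q_j)_{j\in S}$ coincide. We write $R_f(k,\infty)$ for the supremum of $|D_f(\lambda,P)-D_f(\lambda,Q)|$ over all such pairs and all priors.

A *trial of order $k$* consists of $I$, a uniformly chosen $k$-element set $S$ containing $I$, and the posterior odds

$$x_j=s_j(X)/s_I(X)\tag{1}$$

for $j\in S$ only. For $2\le N<\infty$ we put $R_f(k,N)=\inf_{\hat D}\sup_{\lambda,P}E|\hat D-D_f(\lambda,P)|$, where $\hat D$ is based on $N$ independent trials.

DEFINITION 2. Let $L_r(s)$ be the sum of the $r$ largest coordinates of $s$. The class $\mathcal F_n$ consists of the homogeneous functions such that, for all probability vectors $s,s'$,

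$$0\le f(s)\le1,\qquad |f(s)-f(s')|\le\max_{1\le r\le n}|L_r(s)-L_r(s')| .$$

This class covers every decision problem with payoffs in $[0,1]$ that treats the hypotheses alike, whatever the number of actions. Indeed, let the compact set $A\subset[0,1]^n$ of payoff vectors be permutation invariant. The Bayes payoff is $D_f$ with

$$f(s)=\max_{a\in A}\,(a,s)=\max_{a\in A}\sum_{r=1}^n(a_{(r)}-a_{(r+1)})L_r(s),$$

where $a_{(1)}\ge\dots\ge a_{(n)}\ge a_{(n+1)}=0$. The coefficients are nonnegative and have sum at most one, so $f\in\mathcal F_n$. For example, $f=L_t$ gives the probability that the best list of $t$ hypotheses contains the true one.

In this paper we answer (i) and (ii) for $\mathcal F_n$. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and

$$T=\frac kn\,\min(k,\log N),\qquad 2\le N\le\infty .$$

The main result (Theorems 1 and 3) is

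$$\frac{c}{1+T}\ \le\ \sup_{f\in\mathcal F_n}R_f(k,N)\ \le\ \frac{C}{1+T}.\tag{2}$$

The upper bound holds for all $k$. The lower bound holds for $k\le cn$ and is attained by a list problem. Thus subfamilies of size $k$ determine the value of every symmetric decision problem with payoffs in $[0,1]$ to within $Cn/k^2$. With $N\le e^k$ trials, extrapolation is possible up to $n$ of order $k\log N$.

For the affinity, the Bayes error and the nearest neighbor error we obtain the smaller bound $Ce^{-cT}$, and for the equivocation $Ce^{-cT}\log n$ (Theorem 2). For $k\le cn$ all four have the lower bound $e^{-C(1+T)}$.

When the functions $\lambda_jp_j$ are indicators, (i) is the problem of approximate inclusion-exclusion. Its threshold $\sqrt n$ was found by Linial and Nisan [12], and the error for unions and other symmetric Boolean functions was worked out in [11], [17], [19]. Chierichetti et al. [6] obtained the same threshold for choice probabilities in random utility models. Extrapolation by a logarithmic factor is known from the estimation of unseen species [14], of populations with erased coordinates [16] and of population profiles [10]. Related trade-offs for Boolean functions are given in [4], [9], and extrapolation of classification accuracy is studied in [20].

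These methods concern statistics of counts. They essentially cover the Bayes and nearest neighbor errors, and we claim little novelty for those two cases. A general member of $\mathcal F_n$, however, depends nonlinearly on $n$ real numbers which may lie on any number of scales. The content of (2) is that this costs nothing, not even a logarithmic factor. As far as we know, (2) and the bounds for the affinity and the equivocation are new.

## 2. Estimation from a random set of coordinates

We write $|x|$ for the sum of the coordinates of a nonnegative vector, and $x_R=(x_j)_{j\in R}$. The symbol $\|\cdot\|$ denotes the total variation norm of a signed measure or the supremum norm of a function. All dependences below are measurable.

DEFINITION 3. A *$\rho$-sample* is a random set $S\subset[n]$ containing each index independently with probability $\rho$. An *estimator of rate $\rho$* is a finite signed measure $Y$, possibly just a real number, computed from $S$, $x_S$ and independent auxiliary randomness. For fixed $x$, its *size* is $\|Y\|_2=(E\|Y\|^2)^{1/2}$, and its *bias* for a target $G$ is $\|EY-G\|$.

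Independent samples whose rates have sum at most $\rho$ can be generated as subsets of one $\rho$-sample. This gives a composition rule. Let $G(dy)$ and $G'_y(dz)$ be targets of norm at most one. Let $Y$ and $Y'_y$ estimate them with rates $\rho,\rho'$, biases at most $\varepsilon,\varepsilon'$ and sizes at most $a,a'$. Suppose that all $Y'_y$ use one sample and are independent of $Y$. Then, by Minkowski's inequality, $Y(dy)Y'_y(dz)$ estimates $G(dy)G'_y(dz)$ with

$$\text{rate }\rho+\rho',\qquad\text{bias}\le(1+\varepsilon)(1+\varepsilon')-1,\qquad\text{size}\le aa'.\tag{3}$$

We shall use Fejér's polynomial of degree $M-1$,

$$\varphi_M(a)=\Big(\frac{\sin M\alpha}{M\sin\alpha}\Big)^2,\qquad a=\sin^2\alpha .$$

Since $1-\varphi_M(a)=2M^{-2}\sum_{i,j=1}^{M}\sin^2((i-j)\alpha)\le(M^2-1)a/3$, we have on $[0,1]$

$$\max\{0,\,1-(M-1)^2a\}\le\varphi_M(a)\le\min\{1,\,1/(M^2a)\}.\tag{4}$$

The first lemma truncates an inclusion-exclusion expansion and damps it where it is inaccurate. This is the idea of Sherstov's extension theorem [18]. Trading the number of coordinates used against the size of the coefficients goes back to [4], [9]. What we need in addition is the dependence on the parameter $\theta$.

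LEMMA 1. *There is an absolute constant $C_1\ge16$ with the following property. Let $t\ge1$, $\theta>0$, $0<\rho\le1$, and let $m\ge C_1\theta t$ be an integer. Let $W\subset[n]$ be a set, of cardinality $w$, such that $x_j$ alone decides whether $j\in W$. For $R\subset W$ let $G_R$ be a signed measure determined by $R$ and $x_R$, with $\|G_R\|\le1$, and suppose that*

$$\Delta_R=\sum_{R'\subset R}(-1)^{|R\setminus R'|}G_{R'}\quad\text{satisfies}\quad\|\Delta_R\|\le\theta^{|R|}.\tag{5}$$

*Then there is a function $q$ with values in $[0,1]$, such that $q(0)=1$ and $q(w)\ge1-e^{-m}$ for $w\le t$, and there is an estimator $Y$ of rate $\rho$ such that*

$$\|EY-q(w)G_W\|\le\frac{e^{-m}}{(1+w/t)^2},\qquad\|Y\|_2\le\frac{\exp\{C(m+m^2/(t\rho))\}}{(1+w/t)^2}.\tag{6}$$

*If $W$ is empty, then $Y=G_\emptyset$.*

Note that (5) always holds with $\theta=2$.

PROOF. Put $M=\lceil m/(t\rho)\rceil$, $\gamma=1/(16tM^2)$, $J=2m+4$, and

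$$a=1-(1-\gamma)^w,\qquad u=(1-a)\varphi_M(a),\qquad q=\sum_{i=J}^{2J}\binom{2J}{i}u^i(1-u)^{2J-i}.$$

Here $a$ is the probability that a $\gamma$-sample meets $W$. Since $a\le\gamma w\le a/(1-a)$, (4) gives $1-w/(16t)\le u\le16t/w$. Also $q\le(4u)^J$ and $1-q\le(4(1-u))^J$. Hence $q$ has the stated properties, and

$$q(w)\le(64t/w)^{m+2}\qquad(w\ge64t).\tag{7}$$

By Möbius inversion $G_W=\sum_{R\subset W}\Delta_R$. Let $G^*$ be the part of this sum with $|R|\le m$. We shall construct $Y$ with mean $qG^*$.

To bound the bias, put $K=8\cdot64^3e^2$ and $C_1=2e^2K(1+K)^2$. If $w\le Kt$, then

$$\|G_W-G^*\|\le\sum_{r>m}(e\theta w/r)^r\le\sum_{r>m}(eK/C_1)^r\le e^{-m}(1+K)^{-2}.$$

If $w>Kt$, then

$$\|G_W-G^*\|\le1+\sum_{r\le m}\frac{(\theta w)^r}{r!}\le2\Big(\frac{ew}{Kt}\Big)^m,$$

and (7) gives

$$q\|G_W-G^*\|\le2\cdot64^2(64e/K)^m(t/w)^2\le e^{-m}(1+w/t)^{-2}.$$

This proves the first inequality of (6).

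As a polynomial in $a$, $q=(1-a)^J\pi(a)$, where $\deg\pi\le2JM-J$ and $0\le\pi\le4^J$ on $[0,1]$. A polynomial of degree $d$ bounded by one on $[0,1]$ is bounded by $6^d$ on the unit disc, by Bernstein's ellipse estimate. The absolute values of its coefficients therefore have sum at most $12^d$.

Take $2JM$ independent $\gamma$-samples. Replace $(1-a)^J$ by the indicator that the first $J$ of them miss $W$. Replace each power $a^i$ in $\pi$ by the indicator that each of the next $i$ meets $W$. The resulting $\hat q$ has mean $q$, and

$$\|\hat q\|_2\le4^J12^{2JM}(1-a)^{J/2}\le e^{CmM}(1+\gamma w)^{-m-2}.$$

With $m$ further $\gamma$-samples $S_1,\dots,S_m$ put

$$\hat G=\sum_{r=0}^m\frac{\gamma^{-r}}{r!}\sum\Delta_{\{j_1,\dots,j_r\}},$$

where the inner sum is over distinct indices with $j_i\in S_i\cap W$. Then $E\hat G=G^*$. Since $E|S_i\cap W|^2\le(1+\gamma w)^2$ and $\theta/\gamma\le mM^2$,

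$$\|\hat G\|_2\le\sum_{r\le m}\frac{(mM^2(1+\gamma w))^r}{r!}\le(eM^2)^m(1+\gamma w)^m .$$

Let $Y=\hat q\hat G$. The total rate is $(2JM+m)\gamma\le m/(tM)\le\rho$. The second inequality of (6) follows from independence and $1+w/t\le16M^2(1+\gamma w)$. If $W$ is empty, then $\hat q=1$ and $\hat G=G_\emptyset$. ∎

A trial does not reveal the normalizing constant $|x|$ of the posterior. The next lemma provides a substitute for it.

LEMMA 2. *Let $b\ge1$ be an integer and $0<\rho\le1$. For nonzero $x\in[0,\infty)^n$ let $\tau_1<\dots<\tau_b$ be the first points of a Poisson process of intensity $|x|$. The law of $(\tau_1,\dots,\tau_b)$ has an estimator of rate $\rho$ with bias at most $e^{-b}$ and size at most $e^{Cb/\rho}$ for every such $x$.*

PROOF. Rescale independent auxiliary Poisson processes of intensity one to obtain processes $\Pi_j$ of intensities $x_j$. Their superposition has intensity $|x|$. We argue conditionally on the auxiliary processes and average over them at the end.

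For $i$ with $x_i>0$ and $r\le b$, let $\tau$ be the $r$th point of $\Pi_i$. Let $W$ be the set of $j\ne i$ such that $\Pi_j$ has a point before $\tau$. For $R\subset W$ consider the superposition over $R\cup\{i\}$. If $\tau$ is its $b$th point, let $G_R$ be the unit mass at the vector of its first $b$ points. Otherwise let $G_R=0$.

Almost surely exactly one pair $(i,r)$ has $G_W\ne0$. For that pair $w<b$, and $G_W$ is the unit mass at $(\tau_1,\dots,\tau_b)$.

Apply Lemma 1 with $t=b$, $\theta=2$, $m=\lceil2C_1b\rceil$ and rate $\rho/2$, using the same sample for all pairs. This gives estimators $Y_{i,r}$ which can be computed once $x_i$ is known. With an independent $(\rho/2)$-sample $S_0$ put

$$Y=\frac2\rho\sum_{i\in S_0,\ x_i>0}\ \sum_{r\le b}Y_{i,r}.$$

For fixed $r$, the index with the $h$th smallest value of $\tau$ has $w\ge h-1$. Hence $\sum_{i,r}(1+w/b)^{-2}\le b(1+b)$. By (6) the bias is at most $e^{-m}(1+b+b^2)\le e^{-b}$, and the size is at most $e^{Cb/\rho}$. ∎

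We now pass from $\rho$-samples to trials. The two arguments of the minimum in $T$ both arise at this step.

LEMMA 3. *Let $x$ be the full vector of odds (1). Suppose that for every $\rho\in(0,1]$ and integer $b\ge1$ there is a real estimator $Y$ of rate $\rho$, which may also use $I$, such that for all $\lambda$ and $P$*

$$|EY-D_f(\lambda,P)|\le\beta(b),\qquad(EY^2)^{1/2}\le Be^{C_0b/\rho}.$$

*Here the expectations include $(I,X)$. If $b=\lfloor T/(32C_0)\rfloor\ge1$, then*

$$R_f(k,N)\le2\beta(b)+2Be^{-T/4}.$$

PROOF. Put $\Lambda=\min(k,\log N)\ge T$ and $\rho=k/(8n)$, so that $(EY^2)^{1/2}\le Be^{\Lambda/4}$. The $\rho$-sample $S'$ has at least $k$ elements with probability at most $(en\rho/k)^k\le e^{-k}$. Replace $Y$ by zero on this event. By the Schwarz inequality the mean changes by at most $Be^{-\Lambda/4}$.

The modified estimator can be simulated from one trial. If $|S'|<k$, enlarge $S'\cup\{I\}$ uniformly at random to a $k$-element set $S$. Otherwise choose $S\ni I$ uniformly. By symmetry $S$ has the law required in a trial, and the conditional law of $S'$ given $(I,S)$ involves neither $X$ nor $(\lambda,P)$. The average over $N$ trials has standard deviation at most $Be^{\Lambda/4}N^{-1/2}\le Be^{-\Lambda/4}$. This proves the assertion for finite $N$.

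For $N=\infty$ it is enough to show that families agreeing to order $k$ give trials with the same law. Consider Blackwell's standard measure [1], the law of $p_S/|p_S|$ under $\sum_{j\in S}P_j$. The f-dissimilarities of the subfamily are the integrals of continuous convex functions against it. They determine it, since every polynomial on a simplex is a difference of convex functions. Multiplying this measure by the $i$th coordinate gives the law of $p_S/|p_S|$ under $P_i$. These laws and $\lambda$ determine the law of a trial. ∎

## 3. f-dissimilarity and symmetric decision problems

For a nonnegative vector $z$ put

$$\Psi_z(y)=\sum_j(z_j-y)_+,\qquad y\ge0 .$$

This function is additive in the coordinates, and

$$L_r(z)=\min_{y\ge0}\,(ry+\Psi_z(y)).\tag{8}$$

Our plan is to add to $\Psi_z$ a noise which is small in the supremum norm but smooth enough for (5) to hold with a small $\theta$.

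Let $\mathcal C$ be the space of continuous functions on $[0,\infty)$ vanishing at infinity. For $0\le v\le1$ put $h_v(y)=(v-y)_+$, and let $U_v^\theta$ denote translation of measures on $\mathcal C$ by $\theta h_v$.

LEMMA 4. *There is a random element $\xi$ of $\mathcal C$, with $E\|\xi\|<\infty$, whose law $\nu$ satisfies the following for all $v_1,\dots,v_r\in[0,1]$:*

$$\Big\|\prod_{j}(U_{v_j}^\theta-1)\,\nu\Big\|\le\theta^r\qquad(\theta>0),\tag{9}$$

$$\Big\|\prod_{j}\Big(1+\frac{U_{v_j}^\theta-1}{\rho}\Big)\nu\Big\|\le\prod_j\Big(1+\frac{\theta^2v_j}{\rho^2}\Big)\qquad(\theta>0,\ 0<\rho\le1).\tag{10}$$

PROOF. We use the Faber-Schauder system. Level $0$ consists of $e_{0,1}=h_1$. Level $i\ge1$ consists of the tent functions $e_{i,p}$ of height one over the dyadic subintervals of $[0,1]$ of length $2^{1-i}$. The expansion $h_v=\sum c_{i,p}(v)e_{i,p}$ converges uniformly.

Here $c_{0,1}(v)=v$. The coefficient of a tent is the value of $h_v$ at the midpoint minus the mean of its values at the endpoints. Thus at most one coefficient on level $i$ is nonzero, and

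$$|c_{i,p}(v)|\le\min(v,2^{-i})\le2^{-i/2}\sqrt v .\tag{11}$$

Let $\kappa$ be the probability density proportional to $(y^{-1}\sin(y/6))^6$. It has a finite fourth moment and exponential type one. Bernstein's inequality in $L^1$ ([2], Chapter 11) gives $\int|\kappa^{(r)}|\le1$ for every $r$. With independent $\zeta_{i,p}$ of density $\kappa$ put

$$\xi=\sum_{i,p}\sigma_i\zeta_{i,p}e_{i,p},\qquad\sigma_i=10\cdot2^{-i/3}.$$

The tents on one level do not overlap, so $E\|\xi\|\le\sum_i\sigma_i(2^iE\zeta^4)^{1/4}<\infty$.

It suffices to prove (9) and (10) for the law of the coefficient sequence, since summing the series is a linear map and does not increase total variation. Total variation on a countable product is the supremum over finite-dimensional marginals. We may therefore work with the product density $g$ of finitely many coefficients.

Let $\partial_v$ be the generator of the translations $U_v^\theta$. By (11), $\sum_{i,p}|c_{i,p}(v)|/\sigma_i\le\sqrt v$. Expanding in partial derivatives, we obtain

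$$\int|\partial_{v_1}\cdots\partial_{v_r}g|\le\prod_j\sqrt{v_j}.\tag{12}$$

Now (9) follows from $U_v^\theta-1=\int_0^\theta U_v^\alpha\partial_v\,d\alpha$. Applying Taylor's formula with integral remainder to both $U_v^\theta$ and $U_v^{\theta/\rho}$ gives

$$1+(U_v^\theta-1)/\rho=U_v^{\theta/\rho}+B_v\partial_v^2 ,$$

where $B_v$ is a signed mixture of translations of total weight at most $\theta^2/(2\rho)+\theta^2/(2\rho^2)\le\theta^2/\rho^2$. All these operators commute, and translations preserve the norm. Expanding the product and using (12) proves (10). ∎

THEOREM 1. *For all $1\le k\le n$, $2\le N\le\infty$ and $f\in\mathcal F_n$,*

$$R_f(k,N)\le\frac{C}{1+T}.$$

PROOF. Since $R_f\le1$, we may assume that $T$ is large. By Lemma 3 it suffices to find, for each $\rho$ and $b$, a real estimator $Y$ of rate $\rho$ such that for every nonzero $x\in[0,\infty)^n$

$$|EY-f(x/|x|)|\le C/b,\qquad\|Y\|_2\le e^{Cb/\rho}.\tag{13}$$

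We first extend $f$ to $\mathcal C$. For $\Psi\in\mathcal C$ put $\ell_r(\Psi)=\inf_{y\ge0}(ry+\Psi(y))$. Let $F(\Psi)=0$ if $\ell_n(\Psi)\le0$, and otherwise

$$F(\Psi)=\min\Big\{1,\ \inf_s\Big[f(s)+\max_r\Big|\frac{\ell_r(\Psi)}{\ell_n(\Psi)}-L_r(s)\Big|\Big]\Big\},$$

where $s$ runs over probability vectors. Then $0\le F\le1$, and for $z\neq0$

$$|F(\Psi)-f(z/|z|)|\le4\|\Psi-\Psi_z\|/|z| .\tag{14}$$

Indeed, $F(\Psi_z)=f(z/|z|)$ by (8) and Definition 2. Each $\ell_r$ changes by at most $\delta=\|\Psi-\Psi_z\|$, and $\ell_n(\Psi_z)=|z|$. If $\delta\le|z|/2$, each ratio $\ell_r/\ell_n$ therefore changes by at most $4\delta/|z|$. For larger $\delta$, (14) is trivial.

Use Lemma 2 with rate $\rho/10$ to estimate the law of $\tau_b$. Given a value of $\tau_b$, put $z=\tau_bx$. Call this value *good* if $b/2\le|z|\le2b$. Under the target law $|z|$ has mean and variance $b$, so the value is good with probability at least $1-4/b$. Put

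$$\theta_l=2^{-3l/4},\qquad\rho_l=2^{-l/4}\rho/10\qquad(l\ge0),$$

and let $l_0$ be the least $l$ with $\theta_l\le\rho_l/4$. Then $2^{l_0}\le C/\rho^2$. We divide the coordinates of $z$ into classes and treat the classes with independent samples. The bounds on bias and size below hold for every value of $\tau_b$, good or not.

*Large coordinates.* Let $W=\{j:z_j>1\}$, and let $G_R$ be the unit mass at $\Psi_{z_R}$. Apply Lemma 1 with $t=2b$, $\theta=2$, $m=\lceil4C_1b\rceil$ and rate $\rho/10$. The target $qG_W$ is estimated with bias at most $e^{-b}$ and size at most $e^{Cb/\rho}$. For a good value $w\le t$, so $q\ge1-e^{-b}$.

*Intermediate coordinates.* For $0\le l<l_0$ let $W=\{j:2^{-l-1}<z_j\le2^{-l}\}$, and let $G_R$ be the law of the function

$$y\mapsto\Psi_{z_R}(y)+2^{-l/4}\xi(2^ly).\tag{15}$$

With $v_j=2^lz_j$, this is the image of $\prod_{j\in R}U_{v_j}^{\theta_l}\nu$ under the map $g\mapsto2^{-l/4}g(2^l\,\cdot)$. By (9), condition (5) holds with $\theta=\theta_l$.

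Apply Lemma 1 with $t_l=2^{l+2}b$, $m_l=\lceil4C_12^{l/4}b\rceil$ and rate $\rho_l$. The target $q_lG_W$ is estimated with bias at most $e^{-m_l}$, and $q_l\ge1-e^{-m_l}$ for a good value. The biases have sum at most $Ce^{-b}$. The logarithms of the size bounds have sum at most

$$C\sum_{l<l_0}\Big(m_l+\frac{m_l^2}{t_l\rho_l}\Big)\le C\sum_{l<l_0}\Big(2^{l/4}b+2^{-l/4}\frac b\rho\Big)\le\frac{Cb}\rho .$$

*Small coordinates.* Let $l=l_0$ and $W=\{j:z_j\le2^{-l}\}$, and define $v_j$ and $G_W$ as above. Put

$$V=\sum_{j\in W}v_j,\qquad\rho'=\rho_l/2,\qquad m=b+4\rho'2^lb\le Cb/\rho .$$

With independent $\rho'$-samples $S_1,S_2$, let $\hat G$ be the image, under the same map, of

$$\prod_{j\in S_1\cap W}\big(1+(U_{v_j}^{\theta_l}-1)/\rho'\big)\,\nu ,$$

and let $\chi$ be the indicator of $\sum_{j\in S_2\cap W}v_j\le m$. Then $E\hat G=G_W$. Since $\theta_l\le\rho'/2$, (10) gives

$$E\|\hat G\|^2\le\prod_{j\in W}\big(1-\rho'+\rho'(1+v_j/4)^2\big)\le e^{9\rho'V/16}.$$

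The exponential Markov inequality gives

$$E\chi\le e^{m-(1-1/e)\rho'V},\qquad1-E\chi\le e^{-m+(e-1)\rho'V}.$$

As $9/16<1-1/e$, the estimator $\chi\hat G$ has size at most $e^{m/2}$. Its mean is $q_lG_W$ with $q_l=E\chi\in[0,1]$. For a good value $V\le2^{l+1}b$, so $q_l\ge1-e^{-b}$.

Compose all these estimators by (3). Let $Y$ be the integral, against the resulting signed measure, of $F$ evaluated at the sum of the functions belonging to the classes. The total rate is at most $\rho/5+\sum_l\rho_l<\rho$, and the size is at most $e^{Cb/\rho}$. Moreover, $EY$ differs by at most $Ce^{-b}$ from the corresponding integral against the composed target.

For every value of $\tau_b$, the composed target is a positive measure of mass at most one. For a good value its mass is at least $1-Ce^{-b}$. After normalization, the sum of the functions is then $\Psi_z$ plus a noise whose expected norm is, by (15), at most

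$$\sum_{l\ge0}2^{-l/4}E\|\xi\|\le C .$$

Since $|z|\ge b/2$, (14) shows that good values contribute an error at most $C/b$. The other values contribute at most $4/b$. This proves (13). ∎

The proof did not use convexity of $f$. The pseudometric in Definition 2 has diameter at most one, so the Kantorovich-Rubinstein theorem yields

COROLLARY 1. *If $P$ and $Q$ agree to order $k$, then for every prior their posterior vectors $s,s'$ can be coupled so that*

$$E\max_{1\le r\le n}|L_r(s)-L_r(s')|\le Cn/k^2 .$$

## 4. Affinity, equivocation and error probabilities

In this section we consider the homogeneous extensions of the following concave functions of a probability vector:

$$f_1=1-\max_js_j,\qquad f_2=1-\sum_js_j^2,\qquad f_3=n\prod_js_j^{1/n},\qquad f_4=-\sum_js_j\log s_j .$$

They give the Bayes error, the asymptotic nearest neighbor error [7], Matusita's affinity (for the uniform prior) and the equivocation $H(I\mid X)$, respectively.

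THEOREM 2. *For all $1\le k\le n$ and $2\le N\le\infty$,*

$$R_{f_i}(k,N)\le Ce^{-cT}\quad(i=1,2,3),\qquad R_{f_4}(k,N)\le Ce^{-cT}\log n .$$

PROOF. For bounded $T$ the assertions are trivial, so it suffices to verify the hypotheses of Lemma 3. Apply Lemma 1 to $G_R=\mathbf 1\{R=\emptyset\}$, with $\theta=1$, $t=b$ and $m=\lceil C_1b\rceil$. Since $q(0)=1$, we obtain an estimator $Z(W)$ of $\mathbf 1\{W=\emptyset\}$ with bias at most $e^{-b}$ and size at most $e^{Cb/\rho}$. It equals one when $W$ is empty.

For $f_1$, let $W$ consist of the $j$ with $x_j>x_I$, or with $x_j=x_I$ and $j<I$. The Bayes rule that breaks ties by index errs exactly when $W\ne\emptyset$. Take $Y=1-Z(W)$.

For $f_2$, let $\eta_j$ be independent exponential variables of intensities $x_j$, infinite when $x_j=0$. Put $W=\{j:\eta_j<\eta_I\}$. Given $(I,X)$, this set is empty with probability $s_I$, and $E(s_I\mid X)=\sum s_j^2$. Again take $Y=1-Z(W)$.

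For $f_3$, let $\tau_1$ be as in Lemma 2 and put

$$y_j=(n\tau_1x_j)^{1/n}e^{-\tau_1x_j}\in[0,1].$$

Then $\prod y_j=f_3(x/|x|)\,\tau_1|x|\,e^{-\tau_1|x|}$. Since $\tau_1|x|$ is standard exponential, $4E\prod y_j=f_3(x/|x|)$. Using auxiliary randomness, put each $j$ into $W$ independently with probability $1-y_j$. Then $W$ is empty with probability $\prod y_j$. Compose the estimator of Lemma 2 with $Z(W)$, each of rate $\rho/2$, and take four times the total mass. The bias is at most $Ce^{-b}$ and the size at most $e^{Cb/\rho}$.

For $f_4$, put $\Gamma=\log(\eta_I/\min_j\eta_j)$. Given $(I,X)$ its mean is $\log(1/s_I)$, so $E\Gamma=D_{f_4}\le\log n$. With $W_u=\{j\ne I:\eta_j<u\}$ we have

$$\Gamma=\int_0^{\eta_I}\mathbf 1\{W_u\ne\emptyset\}\,\frac{du}u .$$

Using one sample for all $u$, take $Y=\int_0^{\eta_I}(1-Z(W_u))\,du/u$. The integrand vanishes when $W_u$ is empty. Hence, conditionally on $I$, $X$ and the $\eta_j$, the bias is at most $e^{-b}\Gamma$ and the size at most $e^{Cb/\rho}\Gamma$. Finally, for $y>1$,

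$$\Pr(e^\Gamma>y\mid X)=\sum_i\frac{s_i(1-s_i)}{1-s_i+ys_i}\le\frac ny ,$$

so $E\Gamma^2\le C\log^2n$. Lemma 3 applies with $\beta(b)=e^{-b}\log n$ and $B=C\log n$. ∎

## 5. Sharpness of the bounds

We use the duality between polynomial approximation and measures with equal marginals, as in [12] and [3], together with two known theorems. Let $\pi$ be a real polynomial.

(A) (Paturi [15].) If $1\le t\le n/2$ is an integer and $|\pi(w)-\mathbf 1\{w<t\}|\le1/3$ for $w=0,\dots,n$, then $\deg\pi\ge c\sqrt{nt}$.

(B) (Buhrman, Cleve, de Wolf and Zalka [5]; see also [19].) If $2^{-n}\le\delta\le1/3$ and $|\pi(w)-\mathbf 1\{w=0\}|\le\delta$ for $w=0,\dots,n$, then $\deg\pi\ge c\sqrt{n\log(1/\delta)}$.

Our problem calls for a weighted error. For a function $g$ on $\{0,\dots,n\}$ put

$$\varepsilon_{n,k}(g)=\min_{\deg\pi\le k}\ \max_{0\le w\le n}\frac{|g(w)-\pi(w)|}{1+w}.$$

LEMMA 5. *Let $1\le k\le cn$. There is a positive integer $t\le\min\{n/2,\ C(1+k^2/n)\}$ such that $\varepsilon_{n,k}(\min(w,t))\ge1/(132t)$. Moreover,*

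$$\varepsilon_{n,k}(g)\ge e^{-C(1+k^2/n)}\qquad\text{for }g=\mathbf 1\{w=0\}\text{ and }g=w\log w .$$

PROOF. In each case let $\pi$ attain the minimum $\varepsilon$. We first choose a large absolute constant $C_2$, and then $c$ small. The hypothesis forces $n\ge1/c$.

Let $t=\lceil C_2(1+k^2/n)\rceil$, so that $t\le(n-1)/2$. For $w\le n-1$, the difference $\pi(w+1)-\pi(w)$ is within $\varepsilon(2w+3)$ of $\mathbf 1\{w<t\}$. Multiply it by $\varphi_M(w/n)$ with $M=\lceil\frac12\sqrt{n/t}\,\rceil$. By (4) this factor lies in $[0,1]$ and between $1-w/(4t)$ and $4t/w$. The product is therefore within $\varepsilon(8t+3)+1/4$ of $\mathbf 1\{w<t\}$. Its degree is at most

$$k+\sqrt{n/t}\le(C_2^{-1/2}+C_2^{-1})\sqrt{nt}.$$

If $\varepsilon\le1/(132t)$, this contradicts (A).

For $g=\mathbf 1\{w=0\}$, the polynomial $\pi(w)\varphi_M(w/n)$ with $M=\lceil\sqrt n\,\rceil$ is within $2\varepsilon$ of $g$.

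For $g=w\log w$, the polynomial $r(w)=(\pi(w)-\pi(0))/w$ is within $3\varepsilon$ of $\log w$ for $w=1,\dots,n$. Hence $1-(r(2w)-r(w))/\log2$ is within $9\varepsilon$ of $\mathbf 1\{w=0\}$ for integers $0\le w\le n/2$.

In both cases the degree is at most $k+\sqrt n$. Put $\delta=e^{-C_2(1+k^2/n)}$, which lies in $[2^{-\lfloor n/2\rfloor},1/3]$. If $9\varepsilon\le\delta$, we contradict (B). ∎

THEOREM 3. *Let $1\le k\le cn$ and $2\le N\le\infty$. For some list size $t\le C(1+T)$,*

$$R_{L_t}(k,N)\ge\frac c{1+T}.$$

*Moreover $R_{f_i}(k,N)\ge e^{-C(1+T)}$ for $i=1,\dots,4$. These bounds hold even if the prior is known to be uniform.*

PROOF. Put

$$k'=\min(k,\lceil\log4N\rceil),\qquad n'=\lfloor k'n/(8k)\rfloor ,$$

with $k'=k$ if $N=\infty$. Then $n'<n$, $k'/n'\le16k/n$ and $k'^2/n'\le80T$. Thus Lemma 5 applies to $(n',k')$ when $c$ is small.

Let $g$ be one of the functions in that lemma, and let $\varepsilon=\varepsilon_{n',k'}(g)$. By linear programming duality there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $\{0,\dots,n'\}$ which annihilates the polynomials of degree at most $k'$ and satisfies

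$$\sum_w(1+w)|\sigma(w)|\le1,\qquad\sum_wg(w)\sigma(w)=\varepsilon .$$

For a set $H\subset[n]$ of $n'$ elements, let $\mu_H^\pm$ spread the mass $\sigma^\pm(w)$ uniformly over the indicator vectors of the $w$-element subsets of $H$. The proportion of these subsets having a prescribed pattern on at most $k'$ coordinates is a polynomial in $w$ of degree at most $k'$. Consequently

$$\mu_H^+\text{ and }\mu_H^-\text{ have the same marginal on }S\text{ whenever }|S\cap H|\le k'.\tag{16}$$

Let $\mu^\pm$ be the averages of $\mu_H^\pm$ over $H$, and put

$$Z=\int|x|\,d\mu^+=\int|x|\,d\mu^-,\qquad P_i(dx)=\frac{nx_i}Z\mu^+(dx),\qquad Q_i(dx)=\frac{nx_i}Z\mu^-(dx).\tag{17}$$

Here $0<Z\le1$, and by symmetry $P_i$ and $Q_i$ are probability measures. For the uniform prior,

$$D_f(\lambda,P)-D_f(\lambda,Q)=\frac1Z\int f\,d(\mu^+-\mu^-).\tag{18}$$

On a vector with $w$ ones,

$$L_t=\min(w,t),\qquad f_1=f_2=w-1+\mathbf 1\{w=0\},\qquad f_4=w\log w .$$

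With the corresponding choice of $g$, (18) is at least $\varepsilon$. For $f_3$ take $g=\mathbf 1\{w=0\}$ and interchange zeros and ones in the definition of $\mu_H^\pm$. Then $f_3=n\mathbf 1\{w=0\}$ and $0<Z\le n$, so (18) is again at least $\varepsilon$.

If $k'=k$, then $P$ and $Q$ agree to order $k$ by (16), and their trials have the same law. In particular $R_f(k,\infty)\ge\varepsilon$.

Suppose that $k'<k$, and regard $H$ as an unobserved part of a trial. The joint probability of $(H,I,S,x)$ is proportional to $x_I\mu_H^\pm(x)\mathbf 1\{I\in S\}$, with the same constant for both signs. By (16), the two laws of $(H,I,S,x_S)$ coincide on the event $|S\cap H|\le k'$. Given $H$ and $I$, the complementary event has probability at most

$$\binom{n'}{k'}\Big(\frac kn\Big)^{k'}\le\Big(\frac e8\Big)^{k'}\le e^{-k'}\le\frac1{4N}.$$

So for every finite $N$ the two sequences of trials can be coupled to coincide with probability at least $3/4$. The two risks of any estimator then have sum at least $3\varepsilon/4$, and $R_f(k,N)\ge3\varepsilon/8$. Lemma 5 completes the proof. ∎

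Theorems 1 and 3 prove (2). In particular we have

COROLLARY 2. *Along any sequence of triples $(n,k,N)$ with $k\le cn$, the largest value of $R_f(k,N)$ over the symmetric decision problems with payoffs in $[0,1]$ tends to zero if and only if*

$$k^2/n\to\infty\qquad\text{and}\qquad(k\log N)/n\to\infty .$$

Remark 1. Symmetry cannot be dropped, as a standard coding construction shows. Let $n$ be large, $k\le cn$ and $r=\lfloor n/100\rfloor$. Let $A\subset\{0,1\}^n$ be the image of a uniformly random affine map from $\mathbb F_2^r$ to $\mathbb F_2^n$. Except with probability at most

$$2^{-r}\sum_{i\le k}\binom ni+2^re^{-n/50}<1,$$

any $k$ coordinates of a uniform element of $A$ are independent and uniform, and all elements of $A$ have weight at most $0.6n$. Fix such an $A$.

In (17), take $\mu^+$ uniform on $A$ and $\mu^-$ uniform on $\{0,1\}^n$. The resulting families agree to order $k$. For $f(s)=\max_{a\in A}(a,s)$ and the uniform prior we have $D_f(\lambda,P)=1$, whereas Hoeffding's maximal inequality gives

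$$D_f(\lambda,Q)\le\frac2n\Big(0.3n+\sqrt{nr(\log2)/2}\Big)<\frac34 .$$

Remark 2. We have not determined the exact order for $k>cn$. For the equivocation, the upper bound contains a factor $\log n$ which is absent from the lower bound.
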